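# ORDER OF CONVERGENCE VERSUS STORAGE FOR SEMIALGEBRAIC DERIVATIVE-FREE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods for a scalar equation that use only function values and keep $k$ real numbers between evaluations. These numbers may be updated by arbitrary semialgebraic rules whose complexity grows moderately with the step. We prove that the best order of convergence per evaluation on analytic equations is $2-2^{-k/2+O(\log k)}$. Thus no such method has order two, and order $2-\varepsilon$ requires $(2+o(1))\log_2(1/\varepsilon)$ stored numbers, which is what inverse interpolation uses. We also determine which numbers are orders of stationary methods with rational coefficients.

**Key words:** *derivative-free method, method with memory, optimal order, computational order of convergence*

**2020 Mathematical Subject Classification:** *65H05, 65Y20, 68Q17, 14P10*

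**1. Introduction.** Let $I=[-1,1]$, and let $\mathcal A$ be the Banach space of real power series $\sum c_jx^j$ with norm $\sum 2^j|c_j|$. By $\mathcal F$ we denote its open ball of radius $1/2$ about the function $x$. Every $F\in\mathcal F$ satisfies $3/4\leqslant F'\leqslant 5/4$ on $I$, and the equation

$$F(x)=0 \tag{1}$$

has exactly one solution $x_*\in I$, with $|x_*|<1/2$.

G. Argyros, M. Argyros, I. K. Argyros and S. George [2] study, in Banach spaces, the derivative-free method

$$
\begin{aligned}
y_n&=x_n-\big[\tfrac{x_{n-1}+y_{n-1}}2,x_n;F\big]^{-1}F(x_n),\\
x_{n+1}&=x_n-\big[\tfrac{x_n+y_n}2,x_n;F\big]^{-1}F(x_n).
\end{aligned}\tag{2}
$$

They offer it as an inexpensive substitute for third-order methods and suggest measuring its order numerically. Like other methods with memory, it replaces derivatives by numbers kept from earlier steps. We ask how much order a given amount of such storage can buy.

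A *method with $k$ registers* has the form

$$x_n=X_n(z_n)\in I,\qquad z_{n+1}=\Phi_n(z_n,F(x_n)),\qquad z_n\in\mathbb R^k. \tag{3}$$

From now on, $n$ counts evaluations. The initial state $z_0$ is a prescribed function of the starting point $x_0$. We require the rules to be semialgebraic and of moderate complexity: for some constant $C$, the graphs of $X_n$ and $\Phi_n$ are Boolean combinations of at most $\exp((n+2)^C)$ polynomial inequalities of degree at most $\exp((n+2)^C)$.

This covers all fixed formulas built from arithmetic operations, radicals and comparisons. It also allows polynomially many arithmetic operations and comparisons at step $n$. Scratch storage between two evaluations is free. Multipoint methods and methods with self-accelerating parameters [12] given by such formulas are included. Some restriction on the rules is necessary, since interleaving digits would let one register hold the whole history; see the discussion of encoding in [15].

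Put $E_n=\min_{i\leqslant n}|x_i-x_*|$. The *order of a run* is

$$\liminf_{n\to\infty}\big(\ln^+(1/E_n)\big)^{1/n}.$$

A method has *order at least $\rho$* if, for every $F\in\mathcal F$, all runs starting sufficiently near $x_*$ have order at least $\rho$. Let $\rho_k$ be the supremum of these $\rho$ over methods with $k$ registers. Our main result is

$$c\,k^{-5/2}\,2^{-k/2}\leqslant 2-\rho_k\leqslant 2\cdot2^{-k/2}\qquad(k\geqslant3), \tag{4}$$

where $c>0$ is an absolute constant. The right inequality comes from classical inverse interpolation [14]. The left one is new. The exact value of $\rho_k$ is not determined here.

Brent, Winograd and Wolfe [5] proved that the order per function value cannot exceed two even with unlimited memory. For methods without memory, the conjecture of Kung and Traub [9] was recently proved by Colbrook [7]. Rissanen [13] and Woźniakowski [16] proved optimality results for interpolatory methods when the next point is computed from a fixed number of previous points and the data at them. Those results do not cover (3), where a recursively updated register may depend on *all* earlier values. See [6] for recent interpolatory methods whose orders approach two.

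The proof shows that a state of a method of order $2-\varepsilon$ must determine about $\log_2(1/\varepsilon)$ Taylor coefficients of $F$ at $x_*$. It must also determine about as many of its own previous points. These two groups of quantities are independent, which gives the exponent $k/2$. Perturbing $F$ by a polynomial vanishing at the previous points is the device of [5]. Counting transmitted real numbers by the rank of a differential goes back to Abelson [1].

Section 2 proves (4). Section 3 describes the numbers that occur as orders, and Section 4 contains examples.

**2. Order and storage.** Fix a method with $k$ registers and an initial state $z_0$. Let $J\geqslant8$ be the least integer such that

$$2J-r-5>k,\qquad\text{where } r=\lceil\log_2(4J+4)\rceil. \tag{5}$$

Then $r+1\leqslant J$. Define

$$\varepsilon_k=\frac{2^{-J}}{8000J^2},\qquad \rho=2-\varepsilon_k,\qquad \delta=400J\varepsilon_k,\qquad \kappa=2^{J+2}\delta=\frac1{5J}. \tag{6}$$

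Minimality of $J$ gives $J=O(k)$ and $2^J=O(\sqrt k\,2^{k/2})$. Hence $\varepsilon_k\geqslant ck^{-5/2}2^{-k/2}$.

Fix also a ball in $\mathcal F$ with radius $w$ and polynomial center $F_0$. We examine the points $x_0,\dots,x_M$, where $M$ is always assumed sufficiently large. Let $\mathcal P_d$ denote the polynomials of degree at most $d$. Set $D=(J+3)M$ and $\sigma=2^{-D-3}w$. The cube

$$\mathcal Q=\Big\{F_0+\sum_{j=0}^Dc_jx^j:\ |c_j|<\sigma\Big\}$$

lies in the chosen ball, and so does its concentric double. We normalize volume so that $\operatorname{vol}\mathcal Q=1$.

We write $A\lesssim A'$ if $A\leqslant e^{B}A'$, where $B$ is bounded by a polynomial in $M$ depending only on the fixed data. We write $A\approx A'$ if both inequalities hold.

The quantities $x_n,z_n,x_*$ are semialgebraic functions of $F\in\mathcal P_D\cap\mathcal F$. We denote their derivatives in a direction $H$ by $dx_n(H)$, and so on. In particular,

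$$dx_*(H)=-H(x_*)/F'(x_*).$$

Put

$$u=x-x_*,\qquad e_n=|x_n-x_*|,\qquad \omega_n(x)=\prod_{i<n}(x-x_i).$$

For a polynomial $H=\sum[H]_ju^j$, let $\|H\|=\sum|[H]_j|$. This norm is submultiplicative. On $\mathcal P_D$ it is within a factor $2^D$ of the corresponding norm in powers of $x$. Clearly $\|\omega_n\|\lesssim1$ for $n\leqslant M$.

Call $F\in\mathcal P_D\cap\mathcal F$ *regular* if it has a neighborhood in $\mathcal P_D$ on which the following hold for all indices at most $M$:

- the maps $x_n$, $z_n$ and $(z_n,F(x_n))$ are $C^1$ and have constant rank;
- each equality $x_i=x_j$ holds everywhere or nowhere.

By semialgebraic stratification [4], the regular points form an open set of full measure.

**Lemma 1.** *Let $F$ be regular.*

(a) *If $p\leqslant n\leqslant M$, $dz_p(H)=0$, and $H$ vanishes at $x_p,\dots,x_{n-1}$, then $dz_n(H)=0$ and $dx_n(H)=0$.*

(b) *The points $x_0,\dots,x_M$, as functions on $\mathcal F$, are continuous at $F$ in the norm of $\mathcal A$.*

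**Proof.** The kernel of the differential of a map of constant rank is tangent to its fibers. Since $x_i$ is constant on the fibers of $z_i$, the equality $dz_i(H)=0$ implies $dx_i(H)=0$. If also $H(x_i)=0$, then the derivative of $F(x_i)$, namely $H(x_i)+F'(x_i)dx_i(H)$, vanishes. Since $z_{i+1}$ is constant on the fibers of $(z_i,F(x_i))$, we get $dz_{i+1}(H)=0$. Induction proves (a).

For $G\in\mathcal P_D$ near $F$ and $T\in\mathcal A$, let $L_GT$ be the Lagrange interpolant of $T$ at the distinct points among $x_0(G),\dots,x_M(G)$. It is continuous in $G$ and is uniformly $O(\|T\|_{\mathcal A})$. For small $T$, Brouwer's theorem gives a solution of $G=F+L_GT$ within $O(\|T\|_{\mathcal A})$ of $F$. The functions $G$ and $F+T$ agree at all $x_i(G)$, so their runs coincide up to index $M$. Letting $T\to0$ proves (b). □

Since $dz_0=0$, part (a) applies to every $H$ vanishing at all points before $x_n$.

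**Lemma 2.** *There are a number $B_0\geqslant1$, polynomially bounded in $M$, and a set $\mathcal T\subset\mathcal Q$ of regular points with $\operatorname{vol}\mathcal T\geqslant0.9$, with the following property. Put*

$$a_n=\ln(2/e_n)>0,\qquad S_n=B_0+a_0+\dots+a_{n-1}.$$

*On $\mathcal T$, for $n\leqslant M$ and $H\in\mathcal P_D$, we have $a_n\leqslant S_n<\infty$ and*

$$\big|dx_n(H)+H(x_*)/F'(x_*)\big|\lesssim e_n\|H\|. \tag{7}$$

**Proof.** We use the Oleinik–Petrovsky–Thom–Milnor bound [3, Chapter 7]. It states that a subset of $\mathbb R^\nu$ defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $d$ has at most $(C_0sd)^\nu$ connected components, where $C_0$ is absolute.

Restrict $h=x_n-x_*$ to a segment of $\mathcal Q$ parallel to a coordinate axis. Introduce the states, points, values and root as additional variables. Each level set of $h$ is then the projection of a set as above, with $\nu=O(M)$ and $s,d\lesssim1$. It therefore has at most $\beta\lesssim1$ components.

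Points at which $h'\neq0$ are isolated in their level sets. Put $\eta=\exp(-3^M)$. The one-dimensional area formula and Fubini's theorem give

$$\int_{\mathcal Q}\frac{|\partial h/\partial c_j|}{|h|+\eta}\leqslant\frac{\beta}{2\sigma}\int_{-2}^{2}\frac{dy}{|y|+\eta}\lesssim1 .$$

Sum over $j$ and $n$, and apply Markov's inequality. On a set $\mathcal T$ of volume at least $0.9$, we obtain (7) with $e_n+\eta$ in place of $e_n$.

Take $H=\omega_n$. By Lemma 1, $\prod_{i<n}e_i\lesssim e_n+\eta$. For a suitable $B_0$, this gives

$$3e^{-S_n}\leqslant e_n+\eta.$$

If $S_n\leqslant2^nB_0$, then $\eta\leqslant e^{-S_n}$. Hence $a_n\leqslant S_n$ and $S_{n+1}\leqslant2^{n+1}B_0$. By induction these estimates hold for all $n\leqslant M$. They also give $\eta\leqslant e_n$, and (7) follows. □

In particular, on $\mathcal T$,

$$|\omega_n(x_*)|\approx e^{-S_n},\qquad S_{n+1}\leqslant2S_n. \tag{8}$$

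We shall obtain a contradiction from the hypothesis

$$E_M\leqslant\exp(-\rho^M)\quad\text{at every regular point of }\mathcal Q. \tag{9}$$

It is assumed in Lemmas 3–6. First we find a stretch of steps on which the accuracy almost doubles at every evaluation.

**Lemma 3.** *There are an index $N$ with $M/2\leqslant N-2J$ and $N+2J\leqslant M$, and a set $\mathcal G\subset\mathcal T$ with $\operatorname{vol}\mathcal G\geqslant0.8$, such that the following holds. On $\mathcal G$, with $S=S_N$, we have $S\geqslant\frac12(\rho/\sqrt2)^M$ and, for $|i|\leqslant2J$,*

$$
\begin{gathered}
(1-\delta)2^iS\leqslant a_{N+i}\leqslant S_{N+i}\leqslant(1+\delta)2^iS,\\
S_{N+i}-a_{N+i}\leqslant\delta2^iS.
\end{gathered}\tag{10}
$$

**Proof.** Put $\lambda_n=\ln(2S_n/S_{n+1})\geqslant0$. By (9), $S_{M+1}\geqslant\rho^M$ on $\mathcal T$. Therefore

$$\sum_{n=0}^M\lambda_n\leqslant M\ln(2/\rho)+\ln(2B_0)\leqslant\varepsilon_kM.$$

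The interval $[M/2,M]$ contains at least $M/(10J)$ disjoint blocks of $4J+1$ consecutive integers. For one of them, the integral over $\mathcal T$ of the sum of its $\lambda_n$ is at most $10J\varepsilon_k$. Let $N$ be its center. Let $\mathcal G$ be the part of $\mathcal T$ where this sum is at most $100J\varepsilon_k=\delta/4$. Then $\operatorname{vol}\mathcal G\geqslant0.8$.

On $\mathcal G$, the ratio $S_{N+i}/(2^iS)$ lies between $e^{-\delta/4}$ and $e^{\delta/4}$. Also, throughout the block,

$$S_n-a_n=2S_n(1-e^{-\lambda_n})\leqslant\delta S_n/2.$$

These facts give (10). Finally, (8) gives $S\geqslant2^{N-M-1}\rho^M$. □

Since $\rho>\sqrt2$, the number $S$ is exponentially large in $M$. Thus every factor hidden in $\lesssim$ is negligible compared with $e^{cS}$, for any fixed $c>0$.

We record two consequences on $\mathcal G$. If $N-2J<n\leqslant N+2J$ and $i<n$, then $a_i\leqslant S_{n-1}$, so (10) yields

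$$e_n\leqslant e_i/2,\qquad e_i/2\leqslant|x_n-x_i|\leqslant2e_i. \tag{11}$$

Next, $[\omega_p]_j$ is a sum of at most $2^p$ products of $p-j$ numbers $x_*-x_i$. By (11), the largest product uses the first $p-j$ points. Hence

$$|[\omega_p]_j|\lesssim e^{-S_{p-j}}\qquad(N-2J<p-j\leqslant p\leqslant N+2J). \tag{12}$$

The next lemma shows that accuracy over $h$ further steps controls $h+1$ Taylor coefficients.

**Lemma 4.** *Let $F\in\mathcal G$, $1\leqslant h\leqslant J$, $N-2J<p-h$ and $p+h\leqslant N+2J$. Put $s=2^{p-N}S$. Suppose that a subspace $W\subset\mathcal P_D$ contains $\omega_p\mathcal P_h$, and that, for $p\leqslant n\leqslant p+h$,*

$$|G(x_*)|\lesssim e_n\|G\|\quad\text{if }G\in W\text{ vanishes at }x_p,\dots,x_{n-1}. \tag{13}$$

*Then every $H\in W$ with $\|H\|\leqslant1$ satisfies*

$$|[H]_j|\lesssim\exp\big(-(1-\kappa)2^{-j}s\big)\qquad(0\leqslant j\leqslant h). \tag{14}$$

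*Moreover, there is $\ell\in\mathcal P_1$ with $\|\ell\|\lesssim e^{4\delta s}$ such that*

$$|[H-\ell\omega_p]_j|\lesssim\exp\big(-(1-\kappa)\min\{1,2^{2-j}\}s\big)\qquad(0\leqslant j\leqslant h). \tag{15}$$

**Proof.** By (11), the points $x_*,x_p,\dots,x_{p+h-1}$ are distinct and are not zeros of $\omega_p$. Put $g=H/\omega_p$ and

$$\gamma_j=g[x_*,x_p,\dots,x_{p+j-1}],\qquad \Pi_j=\prod_{i<j}(x-x_{p+i}).$$

The Newton interpolant of $g$ at the nodes of $\gamma_j$ is

$$R_j=\gamma_0+\sum_{i=1}^j\gamma_iu\Pi_{i-1}.$$

The polynomial $T_j=R_j-\gamma_j\Pi_j$ interpolates $g$ at $x_p,\dots,x_{p+j-1}$. We have $T_0=0$ and

$$T_j=R_{j-1}+\gamma_j(x_{p+j-1}-x_*)\Pi_{j-1}\qquad(j\geqslant1).$$

Apply (13) with $n=p+j$ to $G=H-\omega_pT_j$, for which $G(x_*)=\gamma_j\omega_{p+j}(x_*)$. By (8) and (10), we get $|\gamma_0|\lesssim e^{\delta s}$ and

$$|\gamma_j|\lesssim e^{\delta2^js}\Big(1+\max_{i<j}|\gamma_i|+e_{p+j-1}|\gamma_j|\Big)\qquad(j\geqslant1).$$

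The last term can be absorbed on the left, because $a_{p+j-1}\geqslant(1-\delta)2^{j-1}s$. Induction gives

$$|\gamma_j|\lesssim\exp(\delta2^{j+1}s)\qquad(j\leqslant h). \tag{16}$$

Now $H-\omega_pR_h=u\Pi_hR$ for a polynomial $R$. Division by the $h+1$ linear factors gives $\|R\|\lesssim\exp(\delta2^{h+1}s)$. Also $\|\Pi_i-u^i\|\lesssim e_p$ for $i\leqslant h$. Comparing coefficients of degree $j\leqslant h$, we obtain

$$\Big|[H]_j-\sum_{i=0}^j\gamma_i[\omega_p]_{j-i}\Big|\lesssim e_p\exp(\delta2^{h+1}s)\lesssim e^{-(1-\kappa)s}.$$

By (10), (12) and (16),

$$|\gamma_i[\omega_p]_{j-i}|\lesssim\exp\big(-(1-\delta-\delta2^{j+1})2^{i-j}s\big)\leqslant\exp\big(-(1-\kappa)2^{i-j}s\big).$$

This proves (14). Taking $\ell=\gamma_0+\gamma_1u$ removes the terms with $i=0,1$ and proves (15). □

For $F\in\mathcal G$, let $V_F\subset\mathcal P_D$ be the kernel of $dz_N$ at $F$. Its codimension is at most $k$. By Lemma 1 and (7), it satisfies the assumptions of Lemma 4 with $p=N$ and $h=J$. Put

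$$\theta=\exp(-2^{-J-1}S).$$

Then (14) and (7) give

$$|[H]_j|\lesssim\theta\|H\|\quad(j\leqslant J),\qquad |H(x_*)|\lesssim e_N\|H\|\qquad(H\in V_F). \tag{17}$$

Next we show that directions in $V_F$ hardly move the recent points.

**Lemma 5.** *There is $F\in\mathcal G$ such that*

$$|dx_n(H)|\lesssim\theta e_n\|H\|\qquad(H\in V_F,\ \ N-J+2\leqslant n\leqslant N-3). \tag{18}$$

**Proof.** Let $t=\sigma/(100(D+1)2^{M+1})$, so that $t\approx1$. On the regular points of $\mathcal Q$, define

$$\Psi(F)=F+t(x-x_*)\omega_N,$$

where $x_*$ and $\omega_N$ are those of $F$. This changes neither the root nor the values at $x_0,\dots,x_{N-1}$. Hence $\Psi$ preserves $x_*$, $\omega_N$, $S_N$ and $z_N$. In particular, it is injective. Its differential is $H\mapsto H+tU_H$, where

$$U_H=-dx_*(H)\,\omega_N-u\sum_{i<N}dx_i(H)\frac{\omega_N}{x-x_i}. \tag{19}$$

To compute the determinant, let $Z_n\subset\mathcal P_D$ consist of the polynomials vanishing at $x_0,\dots,x_{n-1}$. If $H\in Z_n$, then $dx_i(H)=0$ for $i\leqslant n$. Thus $U_H\in Z_{n+1}$ when $n<N$. On $Z_N$ we have $U_H=\omega_NH(x_*)/F'(x_*)$. The differential is therefore block triangular, and

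$$\det d\Psi=1+t\omega_N(x_*)/F'(x_*)\geqslant0.99 .$$

Consequently $\operatorname{vol}\Psi(\mathcal G)\geqslant0.79$. The map $\Psi$ moves each coordinate by at most $\sigma/(100(D+1))$. So $\mathcal G$ and $\Psi(\mathcal G)$ lie in a cube of volume at most $1.02$, and they must intersect. Choose $F\in\mathcal G$ with $\Psi(F)\in\mathcal G$.

Let $H\in V_F$ with $\|H\|\leqslant1$. By (7) and (19), $\|U_H\|\lesssim1$. Differentiating $z_N\circ\Psi=z_N$ gives $H+tU_H\in V_{\Psi(F)}$.

Apply (15) to $H$ at $F$ and to $H+tU_H$ at $\Psi(F)$. The data $x_*$, $\omega_N$ and $S$ are the same in both applications. Subtracting and dividing by $t$, we find $\ell\in\mathcal P_1$ such that $Y=U_H-\ell\omega_N$ satisfies

$$\|Y\|\lesssim e^{4\delta S},\qquad |[Y]_j|\lesssim\exp\big(-(1-\kappa)\min\{1,2^{2-j}\}S\big)\quad(j\leqslant J).$$

Let $n=N-l$ with $3\leqslant l\leqslant J-2$, and put $\alpha=2^{-l}S$. We estimate $\sum_j|[Y]_j|e_n^j$. For $j\leqslant l+2$, use the coefficient bound together with

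$$\min\{2^l,2^{l+2-j}\}+j\geqslant l+3.$$

For $j\geqslant l+3$, use the norm bound and $4\delta S\leqslant\kappa\alpha$. By (10), the result is

$$|Y(x_n)|\lesssim\exp\big(\kappa\alpha-(1-\kappa)(l+3)\alpha\big).$$

On the other hand, $x_n$ is a simple zero of $\omega_N$. By (19),

$$|Y(x_n)|=e_n|\omega_N'(x_n)|\,|dx_n(H)|.$$

By (10) and (11),

$$e_n|\omega_N'(x_n)|\approx e^{-S_n}e_n^{\,l}\geqslant\exp\big(-(1+\kappa)(l+1)\alpha\big).$$

Combining these estimates with $e_n\geqslant e^{-(1+\kappa)\alpha}$ gives

$$|dx_n(H)|/e_n\lesssim\exp\big(-(1-(2l+6)\kappa)\alpha\big)\leqslant e^{-\alpha/2}\leqslant\theta .\qquad\square$$

It remains to show that the constraints (17) and (18) require separate registers.

**Lemma 6.** *Hypothesis* (9) *implies $k\geqslant2J-r-5$.*

**Proof.** Take $F$ from Lemma 5, and put

$$\varphi=\prod_{i=N-J}^{N}(x-x_i).$$

This polynomial has degree $J+1$, and $\|\varphi-u^{J+1}\|\lesssim\theta$.

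For $H\in V_F$, divide with remainder: $H=\varphi Q+Y$, where $\deg Y\leqslant J$. The quotient and remainder operators have norms $\lesssim1$. By (17), $H$ is within $\lesssim\theta\|H\|$ of a multiple of $u^{J+1}$, and hence of a multiple of $\varphi$. Also $|\varphi(x_*)|\lesssim e_N$. Therefore

$$\|Y\|\lesssim\theta\|H\|,\qquad |Y(x_*)|\lesssim e_N\|H\|.$$

In particular, $\|H\|\leqslant2\|H-Y\|$. Thus $H\mapsto H-Y$ is injective on $V_F$. Let $V'$ be its image. The multiples of $\varphi$ have codimension $J+1$ in $\mathcal P_D$, so

$$V'\text{ has codimension at most }k-J-1\text{ in }\varphi\,\mathcal P_{D-J-1}. \tag{20}$$

Set $p=N-J+2$. For $p\leqslant n\leqslant N-3$, we have $e_N\lesssim\theta e_n$. By (7), $|dx_n(Y)|\lesssim\theta e_n\|H\|$. Together with (18), this gives

$$|dx_n(G)|\lesssim\theta e_n\|G\|\qquad(G\in V',\ \ p\leqslant n\leqslant N-3). \tag{21}$$

Now set $q=N-J-r$ and

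$$\chi=\prod_{i=N-J}^{N}\Big(1-\frac{\omega_q}{\omega_q(x_i)}\Big).$$

This polynomial is divisible by $\varphi$, equals one at $x_0,\dots,x_{q-1}$, and has degree at most $(J+1)M$. By (8), (10), (11) and the choice of $r$,

$$\|\chi\|\lesssim e^{(J+1)S_q}\leqslant1/\theta. \tag{22}$$

Define

$$W=\{G\in\mathcal P_{2M}:\ G(x_q)=\dots=G(x_{p-1})=0,\ \ \chi G\in V'\}.$$

Since $p-q=r+2$, (20) shows that the codimension of $W$ in $\mathcal P_{2M}$ is at most $k-J+r+1$.

We check the assumptions of Lemma 4 with this $p$ and $h=J-5$. If $G\in\omega_p\mathcal P_h$, then $\chi G$ vanishes at $x_0,\dots,x_{N-1}$, so it belongs to $V_F$. Being divisible by $\varphi$, it also belongs to $V'$. Thus $G\in W$.

Next, let $G\in W$ vanish at $x_p,\dots,x_{n-1}$, where $p\leqslant n\leqslant p+h=N-3$. Then $(\chi-1)G$ vanishes at every point before $x_n$. By Lemma 1, (21) and (22),

$$|dx_n(G)|=|dx_n(\chi G)|\lesssim e_n\|G\|.$$

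Now (7) gives (13).

By (14), the first $h+1$ Taylor coefficients of every element of $W$ of norm one are arbitrarily small for large $M$. Hence $W\cap\mathcal P_h=\{0\}$, and the codimension of $W$ is at least $h+1=J-4$. Thus $J-4\leqslant k-J+r+1$, as required. □

**Theorem 1.** *Assume the following:*

(i) *Method* (3) *has $k$ registers and semialgebraic rules obeying the complexity bound of Section 1.*

(ii) *The initial state $z_0$ is fixed, and $\varepsilon_k$ is given by* (5) *and* (6).

*Then, for every $F$ in a dense $G_\delta$ subset of $\mathcal F$, the run has order at most $2-\varepsilon_k$. Consequently $\rho_k\leqslant2-\varepsilon_k$ for all $k\geqslant1$, and* (4) *holds for $k\geqslant3$.*

**Proof.** Lemma 6 contradicts (5), so (9) is false for all large $M$. Thus the chosen ball contains a regular $F$ with $E_M>\exp(-\rho^M)$. By Lemma 1(b) and continuity of the root, this inequality holds on an $\mathcal A$-neighborhood of $F$.

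Polynomials are dense in $\mathcal A$. Hence, for every $n_0$, the set

$$\{F\in\mathcal F:\ E_M>\exp(-\rho^M)\text{ for some }M\geqslant n_0\}$$

has dense interior. Baire's theorem proves the first assertion.

Apply it to the initial states of all rational starting points, and intersect the resulting sets. We obtain an $F$ for which every rational start gives order at most $2-\varepsilon_k$. Therefore $\rho_k\leqslant2-\varepsilon_k$.

For the other inequality in (4), let $m=\lfloor(k+1)/2\rfloor\geqslant2$. Take $x_1=x_0-F(x_0)$. Thereafter, let $x_{n+1}$ be the value at zero of the polynomial interpolating $F^{-1}$ at the last $m$ values, or at all available values during start-up. If a root is found, remain there. The method stores the current point and $m-1$ earlier points with their values, that is, $2m-1\leqslant k$ numbers.

The interpolation error formula gives local convergence and

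$$e_{n+1}=O(e_ne_{n-1}\cdots e_{n-m+1}).$$

So the order is at least the positive root $\tau_m$ of $\tau^m=\tau^{m-1}+\dots+1$; see [14]. For $\tau>1$, the inequality $\tau\leqslant\tau_m$ is equivalent to $\tau^m(2-\tau)\geqslant1$. At $\tau=2-2^{1-m}$, the left side is $2(1-2^{-m})^m\geqslant1$. Hence

$$2-\rho_k\leqslant2^{1-m}\leqslant2\cdot2^{-k/2}.\qquad\square$$

By (4), as $\varepsilon\to0$, the least number of registers permitting order at least $2-\varepsilon$ is

$$2\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon)).$$

**3. Attainable orders.** Call (3) *stationary* if its rules do not depend on $n$. Say that it has *rational coefficients* if its rules and its initialization are semialgebraic over $\mathbb Q$. Theorem 1 supplies the essential restriction in the following classification. The rest is elementary.

**Proposition 1.** *For a real number $\rho>1$, the following are equivalent.*

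(a) *$\rho<2$, and $\rho$ is the limit of a computable sequence of rational numbers.*

(b) *Some stationary method with finitely many registers and rational coefficients has order at least $\rho$, and satisfies $(\ln(1/E_n))^{1/n}\to\rho$ for some $F\in\mathcal F\cap\mathbb Q[x]$ and some rational $x_0$.*

**Proof.** Assume (b). Theorem 1 gives $\rho<2$. The numbers $E_n$ of the specified run are algebraic, and they can be computed from $n$ by quantifier elimination [3]. This gives (a).

Assume (a), and choose $m$ with $\tau_m>\rho$. The number $\vartheta=\ln\rho/\ln\tau_m$ is the limit of a computable sequence of rationals $\vartheta_j\in[0,1]$. A counter machine [10] can produce this sequence. Its counters and current instruction occupy finitely many registers, and its transitions are semialgebraic over $\mathbb Q$.

At each step, perform one machine transition and add the latest completed $\vartheta_j$ to an accumulator. If the accumulator is at least one, subtract one and perform a step of $m$-point inverse interpolation. Otherwise repeat the current point. One more counter handles start-up. The method is stationary, and it performs $(\vartheta+o(1))n$ interpolation steps among the first $n$ steps. Its order is at least $\tau_m^\vartheta=\rho$.

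For $F(x)=x+x^2/16$, all derivatives of $F^{-1}$ at zero of positive order are nonzero. For small rational $x_0\neq0$, the interpolation error formula is therefore a two-sided estimate. After $j$ interpolation steps, the negative logarithm of the error lies between two positive multiples of $\tau_m^j$. This gives the limit in (b). □

Thus a transcendental number such as $\pi/2$ is an order. It cannot, however, be the limit of the computational order used in [2].

**Proposition 2.** *Let $\Phi:\mathbb R^k\to\mathbb R^k$ and $e:\mathbb R^k\to\mathbb R$ be semialgebraic. Suppose that $z_{n+1}=\Phi(z_n)$, that $0<e_n=e(z_n)\to0$, and that*

$$\frac{\ln(e_{n+1}/e_n)}{\ln(e_n/e_{n-1})}\to\mu\in(1,\infty).$$

*Then $\mu$ is algebraic of degree at most $k$.*

**Proof.** The image of $(e,e\circ\Phi,\dots,e\circ\Phi^k)$ has dimension at most $k$. Hence some nonzero polynomial $P$ satisfies $P(e_n,\dots,e_{n+k})=0$ for all $n$.

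By the Stolz–Cesàro theorem, $\ln e_{n+1}/\ln e_n\to\mu$. A monomial of $P$ with exponents $\nu_0,\dots,\nu_k$ therefore has size $e_n^{\sum\nu_j\mu^j+o(1)}$. If $\mu$ satisfied no nonzero integer polynomial of degree at most $k$, these powers would be distinct. One monomial would then dominate all the others, which is impossible. □

**Remark.** Proposition 2 applies to every stationary semialgebraic method on a polynomial system. Taking $e$ to be the error or the step length covers the computational order and its approximate version, respectively. The argument is the usual one bounding the rational rank of a valuation. For dominant holomorphic germs in two variables, Favre and Jonsson [8] proved that the asymptotic attraction rate is a quadratic integer. For the relations among the usual notions of order, see [11].

**4. Numerical Examples.** Consider method (2) for a scalar equation with $F''(x_*)\neq0$, and put $v_n=(x_n+y_n)/2$. It evaluates $F$ alternately at $x_n$ and $v_n$. It needs three registers: the next point, the preceding point and its value. For a convergent nonterminating run, the secant error formula gives

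$$v_n-x_*=\big(\tfrac12+o(1)\big)(x_n-x_*),\qquad x_{n+1}-x_*\sim\frac{F''(x_*)}{4F'(x_*)}(x_n-x_*)^2 .$$

Its order per evaluation is thus $\sqrt2$. Inverse interpolation gives the following values.

| Registers $k=2m-1$ | Order $\tau_m$ | $2^{k/2}(2-\tau_m)$ |
|---|---|---|
| 3 | 1.6180 | 1.08 |
| 5 | 1.8393 | 0.91 |
| 7 | 1.9276 | 0.82 |
| 9 | 1.9659 | 0.77 |
| 11 | 1.9836 | 0.74 |
| 19 | 1.9990 | 0.71 |

By Theorem 1, no choice of stored parameters in (3) can bring the last column below $ck^{-5/2}$. We have not optimized the constants. For $k=101$, formula (5) gives $J=58$, and hence

$$2-2^{-50}\leqslant\rho_{101}\leqslant2-2^{-83}.$$
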